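\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Secrecy Capacity of the Gaussian Relay Eavesdropper Channel with Non-Causal State above a Sharp Power Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real Gaussian relay eavesdropper channel whose transmitter and relay know a Gaussian state of positive variance non-causally. For all channel gains outside an explicit set of measure zero, we show that the secrecy capacity stops growing at a finite transmitter power $P^*$. Both $P^*$ and the capacity above it are given in closed form. No degradedness, orthogonality or high-SNR assumption is made. Above $P^*$, an optimal relay ignores what it hears and amplifies the state, and every optimal relay does so in mean square. Below $P^*$ we do not find the capacity, but we prove that it falls short of its final value by order $(P^*-P_1)^2$ as the transmitter power $P_1$ approaches $P^*$. This needs a new converse, since the cut-set and cooperative wiretap bounds can underestimate $P^*$ by an unbounded factor. The known decode-and-forward rate for this channel can stay below one bit while the capacity grows without bound.
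\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{ecrecy} in the sense of Shannon \cite{shannon} rests on a key shared by the two ends of a link. Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} showed that an advantage in channel quality can take the place of the key.

A channel state known to the transmitter \cite{gp,costa} can supply such an advantage. Achievable secrecy rates were found by Mitrpant \emph{et al.} \cite{mitrpant} and by Chen and Vinck \cite{chen}, and were improved by Goldfeld \emph{et al.} \cite{gcp}. El-Halabi \emph{et al.} \cite{halabi} located the secrecy capacity of the degraded Gaussian model within half a bit. Khisti \emph{et al.} \cite{kdw} correlated the input with the state in order to distill a key, and found the Gaussian key capacity when public discussion is allowed.

A cooperating node is another source of advantage. Lai and El Gamal \cite{lai} gave several relaying strategies for the relay eavesdropper channel. Helpers that only jam were studied in \cite{tang,xie} and, in the presence of a state, in \cite{xu}. The work closest to ours is that of Zarmehi \cite{zarmehi}, who introduced the relay eavesdropper channel with state information (REC-SI), in which both the transmitter and the relay know the state. That paper derives a decode-and-forward (DF) rate and observes numerically that the state helps, even when the eavesdropper is close to the transmitter. It gives no converse.

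In this paper, we determine how far that rate can be improved on the Gaussian channel when the transmitter has enough power, and we find exactly how much is enough. To our knowledge, this is the first exact capacity result for the Gaussian REC-SI on an open set of parameters. The optimal relay forwards no part of the message. It reinforces the state, from which the receiver in effect obtains a key, and the transmitter uses its spare power to carry the message.

The value of the capacity comes from matching two known tools: the rate of \cite{chen}, and the correlated-noise bound of Sato \cite{sato} as used for multi-antenna wiretap channels in \cite{kw}. Our auxiliary variable parallels the secret dirty-paper coding of \cite{llps}. The main new argument is the converse for the threshold. We fix a code and regard the information that the receiver obtains as a function of its channel gains. For a nearly optimal code this function nearly touches a smooth upper bound, which determines its gradient at a nearby point. The gradient tells how well the state can be estimated from the output and the message, and such an estimate costs rate. We use the gradient formula of \cite{gsv,pv}, and we borrow the touching argument from \cite{ekeland,cl}. Estimation-theoretic converses for wiretap channels without state appear in \cite{bustin}, and first-order differential equations for mutual information in \cite{mourrat}.

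Section \ref{sec:model} fixes the notation and the model. Section \ref{sec:main} states the capacity and the threshold, and Section \ref{sec:ext} extends them to larger networks. Section \ref{sec:num} compares the capacity with earlier rates, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Notations and System Model}\label{sec:model}
\subsection{Notations}
Rates are in bits, $\log$ is to base two, $C_1(x)=\frac12\log(1+x)$ and $[x]^+=\max\{0,x\}$. The Euclidean norm is $|\cdot|$. For random vectors $U,V\in\mathbb{R}^n$ we write
\[
\ip{U}{V}=\frac1n\sum_{i=1}^n\E[U(i)V(i)],\qquad \|U\|^2=\ip{U}{U}.
\]
We drop the superscript of a sequence $U^n$ when its length is clear.

\subsection{System Model}
We use the Gaussian REC-SI of \cite{zarmehi} with fixed real gains. The relay, the receiver and the eavesdropper observe, respectively,
\begin{align}\label{eq:model}
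\begin{split}
Y_2&=h_{sr}(X_1+S)+Z_1,\\
Y&=h_{sd}(X_1+S)+h_{rd}(X_2+S)+Z_2,\\
Z&=h_{se}(X_1+S)+h_{re}(X_2+S)+Z_3.
\end{split}
\end{align}
The state $S\sim\mathcal N(0,Q)$ and the noises $Z_1,Z_2,Z_3\sim\mathcal N(0,1)$ are mutually independent and i.i.d.\ over time. For $Q>0$ we put $S_0=S/\sqrt Q$.

\begin{definition}
In a code of length $n$ and rate $R$, the message $M$ is uniform on $\{1,\dots,\lceil2^{nR}\rceil\}$ and independent of the state and the noises. The transmitter forms $X_1^n$ from $(M,S^n)$, and the relay forms $X_2(i)$ from $(Y_2^{i-1},S^n)$. Each may use its own private randomness, and they satisfy $\|X_1\|^2\le P_1$ and $\|X_2\|^2\le P_2$. The receiver estimates $M$ from $Y^n$.
\end{definition}

\begin{definition}
A sequence of codes of rate $R$ \emph{achieves} $R$ if its error probability and its leakage rate $\frac1nI(M;Z^n)$ tend to zero. The secrecy capacity $C_s$ is the supremum of the achievable rates.
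\end{definition}

Unless stated otherwise, we assume
\begin{equation}\label{eq:ass}
Q>0,\qquad h_{sd}\ne0,\qquad h_{se}\neq0,\qquad h_{sd}h_{re}\ne h_{rd}h_{se}.
\end{equation}
The gain $h_{sr}$ and the relay power $P_2\ge0$ are arbitrary.

\section{Secrecy Capacity of the Gaussian REC-SI}\label{sec:main}
The results are expressed through the following quantities, none of which depends on $h_{sr}$ or $P_1$.

\begin{definition}\label{def:par}
Let
\begin{equation}\label{eq:ab}
\kappa=\frac{h_{sd}}{h_{se}},\quad \delta=h_{rd}-\kappa h_{re},\quad r=\sqrt{P_2}+\sqrt Q,\quad \alpha=\delta r,\quad b=h_{se}\sqrt Q+h_{re}r .
\end{equation}
Let $\lambda$ be the larger root of
\begin{equation}\label{eq:lam}
(\lambda-1)(\lambda-\kappa^2)=\alpha^2\lambda,
\end{equation}
and put
\begin{equation}
\beta=\frac{\kappa(\lambda-1)}{\lambda},\qquad \mu=\frac{\beta/\alpha-b}{h_{se}},\qquad P_0=\frac{\lambda^2-\kappa^2}{h_{sd}^2(\lambda-1)} .
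\end{equation}
Finally, define
\begin{equation}
C^*=\frac12\log\lambda=\log\frac{\sqrt{\alpha^2+(1+\kappa)^2}+\sqrt{\alpha^2+(1-\kappa)^2}}{2},\qquad P^*=\mu^2+P_0 .
\end{equation}
\end{definition}

By \eqref{eq:ass}, $\alpha\ne0$ and $\kappa\neq0$. Hence $1$ and $\kappa^2$ lie strictly between the two roots of \eqref{eq:lam}. In particular $\lambda>\max\{1,\kappa^2\}\ge|\kappa|$, $\beta\ne0$ and $0<P_0<\infty$.

\begin{theorem}\label{th:cap}
Under \eqref{eq:ass}, $C_s\le C^*$ for every $P_1$, and
\begin{equation}
C_s=C^*\qquad\text{for all }P_1\ge P^* .
\end{equation}
In this range the relay $X_2(i)=\sqrt{P_2/Q}\,S(i)$ is optimal. Moreover, there is a constant $c'$, independent of $h_{sr}$ and $P_1$, such that every sequence of codes achieving a rate $R$ satisfies
\begin{equation}\label{eq:unique}
\limsup_{n\to\infty}\bigl\|X_2-\sqrt{P_2/Q}\,S\bigr\|^2\le c'(C^*-R).
\end{equation}
\end{theorem}

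The next theorem shows that $P^*$ cannot be lowered, so that $C_s=C^*$ if and only if $P_1\ge P^*$.

\begin{theorem}\label{th:thr}
Under \eqref{eq:ass}, there is a constant $c>0$, independent of $h_{sr}$ and $P_1$, such that
\begin{equation}\label{eq:upper}
C_s\le C^*-c\,(P^*-P_1)^2\qquad\text{for }0\le P_1\le P^* .
\end{equation}
The exponent two is exact, because
\begin{equation}\label{eq:lower}
C_s\ge C^*-C_1\!\left(\frac{h_{sd}^2(\lambda-1)(P^*-P_1)^2}{4(\lambda-\kappa^2)(P_1-\mu^2)}\right)\qquad\text{for }\mu^2<P_1\le P^* .
\end{equation}
\end{theorem}

\begin{proof}
Appendix \ref{app:ach} proves the achievability parts of both theorems, and Appendix \ref{app:conv} proves the converse parts.
\end{proof}

\begin{remark}
The codes of Appendix \ref{app:ach} satisfy $I(M;Z^n)\to0$, and their relay needs only the current state. The converse remains valid if the relay is given the message and the transmitter's randomness. Full cooperation therefore changes neither $C^*$ nor $P^*$.
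\end{remark}

\begin{remark}\label{rem:cut}
The usual upper bound combines the two cut-set bounds with the cooperative wiretap bound:
\begin{equation}\label{eq:cut}
\max_{p(x_1,x_2|s)}\min\bigl\{I(X_1;Y,Y_2|X_2,S),\ I(X_1,X_2;Y|S),\ I(X_1,X_2,S;Y|Z)\bigr\}.
\end{equation}
Here the inputs obey the power constraints, and the last term is minimized over the correlation of $Z_2$ and $Z_3$. For the inputs \eqref{eq:inputs} below, the first two terms are at least $C_1(h_{sd}^2P)$. The last is at least $I(V_0;Y)-I(V_0;Z)=C^*$, with $V_0$ as in \eqref{eq:res}. Thus \eqref{eq:cut} reaches $C^*$ already at
\[
P^{\rm cut}=\mu^2+(\lambda-1)/h_{sd}^2<P^* .
\]
For fixed gains with $|\kappa|<1$, letting $P_2,Q\to0$ gives $\lambda\to1$ and $\mu\to0$. Then $P^{\rm cut}\to0$, whereas $P^*\to\infty$.
\end{remark}

\begin{remark}\label{rem:near}
Let the eavesdropper approach the transmitter, so that $|h_{se}|\to\infty$ with the other parameters fixed and $h_{rd}\neq0$. Then $C^*\to C_1(h_{rd}^2r^2)$ and $P^*$ has a finite limit. Without the state, the secrecy capacity tends to zero uniformly in $P_1$, by \eqref{eq:nostate} below. This gives a capacity version of the numerical observation in \cite{zarmehi}.
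\end{remark}

\section{Several Relays and Several Eavesdropping Antennas}\label{sec:ext}
We consider two extensions of \eqref{eq:model}. In the first, relays $j=2,\dots,N$ know the state and have powers $P_j>0$. Relay $j$ contributes $h_{jd}(X_j+S)$ to $Y$ and $h_{je}(X_j+S)$ to $Z$. The relays may hear the transmitter and each other through any channels whose noises are independent of $Z_2$ and $Z_3$. In the second, there is one relay, and the eavesdropper observes the vector $Z=g_1(X_1+S)+g_2(X_2+S)+Z_3$, where $Z_3$ is a standard Gaussian vector.

\begin{theorem}\label{th:ext}
Let $Q>0$ and $h_{sd}\ne0$.
\begin{enumerate}
\item[(a)] In the first extension, suppose that $h_{se}$, all $\delta_j=h_{jd}-\kappa h_{je}$, and $\delta_0=\sum_{j\ge2}\delta_j$ are nonzero. Put $s_j=\sgn(\delta_0\delta_j)$ and $r_j=s_j\sqrt{P_j}+\sqrt Q$. Then Theorems \ref{th:cap} and \ref{th:thr} hold with
\[
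\alpha=\sum_{j\ge2}\delta_jr_j,\qquad b=h_{se}\sqrt Q+\sum_{j\ge2}h_{je}r_j,
\]
and with $s_j\sqrt{P_j/Q}\,S$ as the optimal signal of relay $j$.
\item[(b)] In the second extension, suppose that
\[
x\mapsto\frac{1+(h_{sd}x+h_{rd}r)^2}{1+|g_1x+g_2r|^2}
\]
attains a maximum larger than $1$ at some $x^*\in\mathbb R$. Then $z=g_1x^*+g_2r$ is nonzero, and Theorems \ref{th:cap} and \ref{th:thr} hold with $h_{se}=g_1^{\mathsf T}z/|z|$ and $h_{re}=g_2^{\mathsf T}z/|z|$. The maximum equals $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

\section{Comparisons and Numerical Examples}\label{sec:num}
\subsection{Comparison with Earlier Rates}
Let $R_{\rm DF}$ be the rate of \cite[Theorem 2]{zarmehi}. It is the maximum of
\begin{equation}\label{eq:df}
\Bigl[\min\bigl\{I(U_1;Y_2|S,U_2),\ I(U;Y)-I(U;S)\bigr\}-I(U;Z)\Bigr]^+
\end{equation}
over jointly Gaussian inputs independent of $S$, where $U=(U_1,U_2)$ and $U_i=X_i+\alpha_iS$. We also compare $C_s$ with the secrecy capacities $C_s^{P_2=0}$ and $C_s^{Q=0}$ of the same channel with a silent relay and with no state. These bound all schemes for the corresponding models, including those of \cite{mitrpant,chen,gcp} and of \cite{lai,tang}.

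\begin{theorem}\label{th:comp}
Assume \eqref{eq:ass}.
\begin{enumerate}
\item[(a)] Let $\lambda'$ be the larger root of \eqref{eq:lam} with $\alpha^2$ replaced by $\delta^2(P_2+Q)$. Then
\begin{align}
R_{\rm DF}&\le\min\bigl\{C_1(h_{sr}^2P_1),\ \tfrac12\log\lambda'\bigr\},\label{eq:dfb}\\
C_s^{Q=0}&\le C_1\bigl((h_{sd}^2+h_{sr}^2)(1+h_{re}^2P_2)/h_{se}^2\bigr).\label{eq:nostate}
\end{align}
In particular, $R_{\rm DF}<C_s$ whenever $P_2>0$ and $P_1\ge P^*$.
\item[(b)] For every $k\ge10$ there is a channel with $C_s>\log k$ on which $R_{\rm DF}$, $C_s^{P_2=0}$ and $C_s^{Q=0}$ are all below one bit.
\item[(c)] For every $k\ge10$ the parameters other than $h_{sr}$ can be chosen so that $C_s>\log k$ and $R_{\rm DF}<4$ for all $h_{sr}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:comp}.
\end{proof}

\subsection{Path-Loss Channel}
We use the layout of \cite{lai,zarmehi}. The transmitter is at $(0,0)$, the receiver is at $(1,0)$, and each gain is the distance to the power $-3$. Table \ref{tab} takes $P_2=8$ and $Q=0.5$, as in \cite{zarmehi}. Its last three columns follow from \eqref{eq:dfb}, Theorem \ref{th:cap} and \eqref{eq:nostate}.

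\begin{table}[h]
\centering
\caption{Capacity (bits), thresholds, and upper bounds on the alternatives at $P_1=P^*$}\label{tab}
\begin{tabular}{cc|ccc|ccc}
Relay & Eavesdropper & $C^*$ & $P^*$ & $P^{\rm cut}$ & $R_{\rm DF}\le$ & $C_s^{P_2=0}\le$ & $C_s^{Q=0}\le$\\\hline
$(0.5,0)$ & $(0,1)$ & 4.69 & 676.5 & 674.5 & 4.42 & 2.42 & 4.19\\
$(2,0)$ & $(0,1)$ & 1.81 & 13.83 & 11.83 & 0.15 & 0.46 & 0.53\\
$(2,0)$ & $(0,0.4)$ & 1.87 & 14.93 & 12.85 & 0.16 & 0.29 & 0.004\\
$(3,0)$ & $(0,0.4)$ & 0.125 & 7.97 & 0.70 & 0.008 & 0.006 & 0.003
\end{tabular}
\end{table}

In the last three rows, the capacity is more than ten times the DF rate. In the last row, the bound \eqref{eq:cut} misses the threshold by more than $10$ dB. All four thresholds exceed the powers $P_1\in\{1,4\}$ plotted in \cite{zarmehi}, at which our theorems give only bounds for these positions.

\section{Conclusion}\label{sec:con}
Under \eqref{eq:ass}, the secrecy capacity of the Gaussian REC-SI equals $C^*$ exactly when $P_1\ge P^*$, and it approaches $C^*$ quadratically from below. Above the threshold the relay must amplify the state, however well it hears the transmitter. The capacity below the threshold and the fading model of \cite{zarmehi} are not settled here.

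\appendices
\section{Proof of Achievability in Theorems \ref{th:cap} and \ref{th:thr}}\label{app:ach}
Throughout the appendices we write
\begin{equation}\label{eq:AB}
A=\delta(X_2+S),\qquad B=h_{se}(X_1+S)+h_{re}(X_2+S),
\end{equation}
so that
\begin{equation}\label{eq:canon}
Y=A+\kappa B+Z_2,\qquad Z=B+Z_3 .
\end{equation}
Let $\rho=\kappa/\lambda\in(-1,1)$, $D=(\lambda^2-\kappa^2)/\lambda$ and $\sigma^2=(\lambda-1)D/\lambda$. Substituting $\alpha^2=(\lambda-1)(\lambda-\kappa^2)/\lambda$ gives
\begin{gather}
\beta=\kappa-\rho,\qquad \alpha^2+\kappa\beta=\lambda-1,\qquad \alpha^2+1+\kappa^2-2\kappa\rho=D=\lambda(1-\rho^2),\label{eq:id1}\\
\alpha^2+(\lambda-1)^2=(\lambda-1)D=\lambda\sigma^2,\qquad \alpha^2+\beta^2=\sigma^2=\beta^2h_{se}^2P_0 .\label{eq:id2}
\end{gather}

\emph{Choice of distribution:} Fix $0<P\le P_0$ with $\mu^2+P<P_1$. Let $\hat X\sim\mathcal N(0,P)$ be independent of $S$, and put
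\begin{equation}\label{eq:inputs}
X_1=\mu S_0+\hat X,\qquad X_2=\sqrt{P_2}\,S_0 .
\end{equation}
Then $A=\alpha S_0$ and $B=(\beta/\alpha)S_0+h_{se}\hat X$. Hence $\E[AZ]=\beta$ and $\E[AY]=\lambda-1$. Define
\begin{equation}\label{eq:res}
V_0=A+\beta B,\qquad W_Y=V_0-\frac{\lambda-1}{\lambda}Y=\frac{A-(\lambda-1)Z_2}{\lambda},\qquad W_Z=V_0-\beta Z=A-\beta Z_3 .
\end{equation}
Then $\E[W_YY]=\E[W_ZZ]=0$, and \eqref{eq:id2} gives $\E W_Y^2=\sigma^2/\lambda$ and $\E W_Z^2=\sigma^2$.

Put $s=\sigma^2P/P_0$, $t=(\sigma^2-s)/(2\alpha^2)$ and $V=V_0-tA$. We obtain
\begin{align*}
\Var(V|S)&=\beta^2h_{se}^2P=s,\\
\Var(V|Z)&=\sigma^2-2t\alpha^2+t^2\Var(A|Z)\ge s,\\
\Var(V|Y)&\le\E(W_Y-tA)^2=s/\lambda+t^2\alpha^2 .
\end{align*}
Thus $I(V;Z)\le I(V;S)<\infty$, and
\begin{equation}\label{eq:rate}
I(V;Y)-I(V;S)\ge C^*-C_1\Bigl(\frac{\lambda t^2\alpha^2}{s}\Bigr)=C^*-C_1\!\left(\frac{h_{sd}^2(\lambda-1)(P_0-P)^2}{4(\lambda-\kappa^2)P}\right).
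\end{equation}
Since $\beta h_{se}\ne0$, the input $X_1$ is a linear function $x_1(V,S)$.

We now show that every positive $R<I(V;Y)-I(V;S)$ is achievable. This is the rate of \cite{chen}. To cover real alphabets and the power constraint, we give the argument with a likelihood encoder, as in \cite{gcp}. It uses the soft-covering lemma \cite[Sec.~VII]{cuff}: if one of $K$ independent codewords drawn from $p_V^n$ is chosen uniformly and sent through $p_{W|V}^n$, then the expected total variation between the output law and $p_W^n$ is at most
\[
\Pr\{\imath(V^n;W^n)>\tau\}+\tfrac12\sqrt{2^\tau/K}
\]
for every $\tau$, where $\imath$ is the information density. For jointly Gaussian $(V,W)$ and $K\ge2^{nR'}$ with $R'>I(V;W)$, the Chernoff bound makes this exponentially small.

\emph{Codebook generation:} Choose $R'>I(V;S)$ with $R+R'<I(V;Y)$. Draw independent codewords $v^n(m,l)\sim p_V^n$ for $m\le\lceil2^{nR}\rceil$ and $l\le\lceil2^{nR'}\rceil$.

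\emph{Encoding:} Given $(m,s^n)$, the transmitter picks $l$ with probability proportional to $p^n_{S|V}(s^n|v^n(m,l))$. It applies $x_1(\cdot,\cdot)$ symbol by symbol and sends the result, unless its energy exceeds $nP_1$, in which case it sends zero. The relay sends $\sqrt{P_2}\,S_0(i)$.

\emph{Decoding:} The receiver decodes $(m,l)$ by maximum likelihood for the channel $p_{Y|V}$.

\emph{Analysis of the error probability:} Consider an ideal system in which $(m,l)$ is uniform, the state is generated from $v^n(m,l)$ through $p^n_{S|V}$, and no input is replaced by zero. The conditional law of $l$ given $(m,s^n)$ is the same in both systems. By soft covering with $W=S$, the two laws of $(M,S^n)$ are exponentially close, on average over the codebook. In the ideal system the energy exceeds $nP_1$ with exponentially small probability, because $\mu^2+P<P_1$. So the two systems are exponentially close in expected total variation. In the ideal system, $Y^n$ is the output of $p_{Y|V}^n$ for a uniform codeword. The error probability therefore vanishes, since $R+R'<I(V;Y)$.

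\emph{Analysis of the leakage:} We have $R'>I(V;Z)$, so soft covering also applies with $W=Z$, for each $m$. Hence there are codebooks with vanishing error probability for which the law of $(M,Z^n)$ is within an exponentially small distance $\epsilon_n$ of $p_M\times p_Z^n$. Couple these two laws maximally and condition on the event that they agree. This gives $I(M;Z^n)\le\epsilon_n(nR+1)+H_2(\epsilon_n)\to0$, where $H_2$ is the binary entropy.

Letting $P\uparrow\min\{P_0,P_1-\mu^2\}$ in \eqref{eq:rate} proves \eqref{eq:lower}, and proves $C_s\ge C^*$ for $P_1\ge P^*$. \hfill$\square$

\section{Proof of the Converse in Theorems \ref{th:cap} and \ref{th:thr}}\label{app:conv}
In this appendix information is measured in nats. Fix a code of length $n$, and let $A,B\in\mathbb R^n$ be given by \eqref{eq:AB}. Since there is no feedback, $(M,S,X_1,X_2)$ is independent of $(Z_2,Z_3)$. For $w=(w_1,w_2)\in\mathbb R^2$ define
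\[
T_w=w_1A+w_2B,\qquad Y_w=T_w+Z_2,\qquad F(w)=\frac1nI(M;Y_w).
\]
The actual receiver corresponds to $w^0=(1,\kappa)$. Let
\[
L=\frac1nI(M;Z),\qquad \eta=\frac12\ln\lambda-F(w^0)+L .
\]
By Fano's inequality, a sequence of codes achieving $R$ bits satisfies
\begin{equation}\label{eq:fano}
\limsup_{n\to\infty}\eta\le(C^*-R)\ln2 .
\end{equation}
All constants in $O(\cdot)$ depend only on $h_{sd},h_{rd},h_{se},h_{re},P_2$ and $Q$. In particular they do not depend on $n$ or on the code.

The relay enters the proof only through the first of the following three lemmas.

\begin{lemma}\label{lem:relay}
We have $\|A\|^2\le\alpha^2$, and each of
\[
\|X_2-\sqrt{P_2}S_0\|^2,\qquad\|A-\alpha S_0\|^2,\qquad\|B-h_{se}X_1-bS_0\|^2
\]
is $O(\alpha^2-\|A\|^2)$.
\end{lemma}
\begin{proof}
The case $P_2=0$ is immediate. For weights $c_j>0$ with sum $\bar c$, and vectors with $\|\Xi_j\|\le1$,
\begin{equation}\label{eq:spread}
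\Bigl\|\sum_jc_j\Xi_j\Bigr\|^2=\bar c\sum_jc_j\|\Xi_j\|^2-\sum_{i<j}c_ic_j\|\Xi_i-\Xi_j\|^2\le\bar c^{\,2}-\sum_{i<j}c_ic_j\|\Xi_i-\Xi_j\|^2 .
\end{equation}
Apply this to $S_0$ and $X_2/\sqrt{P_2}$ with the weights $|\delta|\sqrt Q$ and $|\delta|\sqrt{P_2}$, whose sum is $|\alpha|$. This gives $\|A\|^2\le\alpha^2$ and the first estimate. The other two vectors are $\delta$ and $h_{re}$ times $X_2-\sqrt{P_2}S_0$.
\end{proof}

The second lemma is the correlated-noise bound \cite{sato,kw}, applied to every $w$.

\begin{lemma}\label{lem:sato}
For all $w\in\mathbb R^2$ and $\theta\in\mathbb R$,
\begin{equation}\label{eq:sato}
F(w)-L\le\frac12\ln\frac{\|T_w-\theta B\|^2+1+\theta^2-2\theta\rho}{1-\rho^2}.
\end{equation}
\end{lemma}
\begin{proof}
The left side does not change if $Z_2(i)$ and $Z_3(i)$ are made jointly Gaussian with correlation $\rho$. Under this coupling,
\[
I(M;Y_w)-I(M;Z)\le I(M;Y_w|Z)\le h(Y_w-\theta Z)-h(Z_2|Z_3).
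\]
The Gaussian maximum-entropy bound on the first term gives \eqref{eq:sato}.
\end{proof}

The third lemma turns the gradient of $F$ into an upper bound on $F$.

\begin{lemma}\label{lem:grad}
The function $F$ is continuous and has partial derivatives everywhere. If $w^{\mathsf T}\nabla F(w)>0$, there is a function $\hat A$ of $(M,Y_w)$ such that
\begin{gather}
\|A-\hat A\|^2=\|A\|^2-\frac{\ip{A}{Y_w}^2}{\|Y_w\|^2}-\frac{(\partial_1F(w))^2}{w^{\mathsf T}\nabla F(w)},\label{eq:est}\\
e^{2F(w)}\le\|Y_w\|^2\,\|S_0-\hat A/\alpha\|^2 .\label{eq:cost}
\end{gather}
\end{lemma}
\begin{proof}
We use the following result of \cite{pv}; see \cite[eq.~(18)]{pp} for the real case. If a random vector $X$ has finite second moments and $G$ is an independent standard Gaussian vector, then $\nabla_HI(X;HX+G)=H\Sigma$, where $\Sigma$ is the covariance matrix of $X-\E[X|HX+G]$.

Take $X=(A,B)$ and $H=[w_1I_n\ \ w_2I_n]$. Since $nF(w)=I(X;Y_w)-I(X;Y_w|M)$, we apply the formula once to the law of $X$ and once to its law given each message. Subtracting gives
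\[
\nabla F(w)=\bigl(\ip{\xi}{A},\ip{\xi}{B}\bigr),\qquad \xi=\E[T_w|Y_w,M]-\E[T_w|Y_w].
\]
These derivatives are locally bounded, so $F$ is continuous.

Since $\E[\xi|Y_w]=0$, the vector $\xi$ is orthogonal to $Y_w$ and to $\E[T_w|Y_w]$. It is also a function of $(M,Y_w)$. Therefore
\[
w^{\mathsf T}\nabla F(w)=\ip{\xi}{T_w}=\ip{\xi}{\E[T_w|Y_w,M]}=\|\xi\|^2 .
\]
Let $\hat A$ be the projection of $A$ on the span of the orthogonal pair $Y_w,\xi$. Then \eqref{eq:est} is Pythagoras' theorem.

The state is i.i.d.\ Gaussian and independent of $M$. Hence
\[
I(S;Y_w|M)=h(S_0)-h(S_0|Y_w,M)\ge-\frac n2\ln\|S_0-\hat A/\alpha\|^2 .
\]
On the other hand,
\[
nF(w)+I(S;Y_w|M)=I(M,S;Y_w)\le h(Y_w)-h(Z_2)\le\frac n2\ln\|Y_w\|^2 .
\]
Together these give \eqref{eq:cost}.
\end{proof}

\emph{Step 1: Second moments.} Apply Lemma \ref{lem:sato} with $w=w^0$ and $\theta=\kappa+x$. By \eqref{eq:id1},
\[
De^{-2\eta}\le D-(\alpha^2-\|A\|^2)-2x(\ip AB-\beta)+x^2(1+\|B\|^2).
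\]
Minimizing over $x$ and using $1-e^{-2\eta}\le2\eta$, we get
\begin{equation}\label{eq:mom}
(\alpha^2-\|A\|^2)+\frac{(\ip AB-\beta)^2}{1+\|B\|^2}\le2D\eta .
\end{equation}
By Lemma \ref{lem:relay}, $\eta\ge0$ and $\|X_2-\sqrt{P_2}S_0\|^2=O(\eta)$. With \eqref{eq:fano}, this proves $C_s\le C^*$ and \eqref{eq:unique}, and completes the proof of Theorem \ref{th:cap}.

From now on let $P_1\le P^*$, and write $\varepsilon=\sqrt\eta$. We shall prove
\begin{equation}\label{eq:goal}
P^*-\|X_1\|^2\le O(\varepsilon).
\end{equation}
The left side is at most $P^*$, so we may assume that $\varepsilon$ is below any fixed positive constant. The norms $\|X_1\|$, $\|A\|$ and $\|B\|$ are now $O(1)$. Thus \eqref{eq:mom} and Lemma \ref{lem:relay} give
\begin{equation}\label{eq:near}
\|A\|^2=\alpha^2+O(\varepsilon),\quad \ip AB=\beta+O(\varepsilon),\quad \|A-\alpha S_0\|=O(\varepsilon),\quad \|B-h_{se}X_1-bS_0\|=O(\varepsilon).
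\end{equation}

\emph{Step 2: The received power.} By \eqref{eq:near}, $\ip{S_0}{B}=\beta/\alpha+O(\varepsilon)$, and hence $\ip{S_0}{X_1}=\mu+O(\varepsilon)$. So $\hat X=X_1-\mu S_0$ satisfies
\[
\ip{S_0}{\hat X}=O(\varepsilon),\qquad\|\hat X\|^2=\|X_1\|^2-\mu^2+O(\varepsilon).
\]
Up to a vector of norm $O(\varepsilon)$, the signal $A+\kappa B$ equals
\[
\Bigl(\alpha+\frac{\kappa\beta}{\alpha}\Bigr)S_0+h_{sd}\hat X=\frac{\lambda-1}{\alpha}S_0+h_{sd}\hat X .
\]
Therefore $y=\|Y\|^2$ satisfies $1\le y=O(1)$ and
\begin{equation}\label{eq:y}
y=1+\frac{(\lambda-1)^2}{\alpha^2}+h_{sd}^2\bigl(\|X_1\|^2-\mu^2\bigr)+O(\varepsilon).
\end{equation}

\emph{Step 3: A point where the gradient is known.} Let $\varphi(w)$ be the right side of \eqref{eq:sato} with $\theta=\kappa$. By \eqref{eq:id1}, $D-\alpha^2=1-\rho^2+\beta^2>0$ and
\[
\varphi(w)=\frac12\ln\frac{\|T_w-\kappa B\|^2+D-\alpha^2}{1-\rho^2},\qquad
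\nabla\varphi(w)=\frac{\bigl(\ip{A}{T_w-\kappa B},\ \ip{B}{T_w-\kappa B}\bigr)}{\|T_w-\kappa B\|^2+D-\alpha^2}.
\]
The functions $F-L$ and $\varphi$ nearly touch at $w^0$. Their gradients at $w^0$ need not be close, because the curvature of $F$ can grow with $n$. We therefore move the point. The continuous function
\[
\Psi(w)=\varphi(w)+L-F(w)+|w-w^0|^2
\]
satisfies $\Psi(w)\ge|w-w^0|^2$ by Lemma \ref{lem:sato}. Also $\Psi(w^0)\le\eta$, since $\|A\|^2\le\alpha^2$. So $\Psi$ has a global minimum at some $w^*$, and there
\[
|w^*-w^0|\le\varepsilon,\qquad F(w^*)\ge\varphi(w^*)-\eta,\qquad\nabla F(w^*)=\nabla\varphi(w^*)+2(w^*-w^0).
\]
The vector $T_{w^*}-\kappa B$ is within $O(\varepsilon)$ of $A$. Using \eqref{eq:near} and \eqref{eq:id1}, we obtain
\begin{equation}\label{eq:touch}
e^{2F(w^*)}\ge\lambda-O(\varepsilon),\qquad\nabla F(w^*)=\frac{(\alpha^2,\beta)}{D}+O(\varepsilon),\qquad (w^*)^{\mathsf T}\nabla F(w^*)=\frac{\lambda-1}{D}+O(\varepsilon).
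\end{equation}
For small $\varepsilon$ the last quantity is at least $(\lambda-1)/(2D)>0$.

\emph{Step 4: The cost of estimating the state.} Apply Lemma \ref{lem:grad} at $w^*$. We have $\|Y_{w^*}\|^2=y+O(\varepsilon)$ and $\ip{A}{Y_{w^*}}=\lambda-1+O(\varepsilon)$. Then \eqref{eq:est}, \eqref{eq:near} and \eqref{eq:touch} give
\[
\|S_0-\hat A/\alpha\|^2=1-\frac{(\lambda-1)^2}{\alpha^2y}-\frac{\alpha^2}{(\lambda-1)D}+O(\varepsilon)=\frac{\lambda-1}{D}-\frac{(\lambda-1)^2}{\alpha^2y}+O(\varepsilon),
\]
where the last equality uses \eqref{eq:id2}. By \eqref{eq:cost} and \eqref{eq:touch},
\[
\lambda\le\frac{\lambda-1}{D}\,y-\frac{(\lambda-1)^2}{\alpha^2}+O(\varepsilon).
\]
Solving for $y$ and using \eqref{eq:id2} again,
\[
y\ge\frac{\lambda D}{\lambda-1}+\frac{(\lambda-1)D}{\alpha^2}-O(\varepsilon)=h_{sd}^2P_0+1+\frac{(\lambda-1)^2}{\alpha^2}-O(\varepsilon).
\]
Comparing this with \eqref{eq:y} gives $\|X_1\|^2\ge\mu^2+P_0-O(\varepsilon)$, which is \eqref{eq:goal}.

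Since $\|X_1\|^2\le P_1\le P^*$, every code satisfies $(P^*-P_1)^2=O(\eta)$. Now \eqref{eq:fano} yields \eqref{eq:upper}. \hfill$\square$

\section{Proof of Theorem \ref{th:ext}}\label{app:ext}
(a) The channel has the form \eqref{eq:canon}, where $B$ is the noiseless signal at the eavesdropper and $A=\sum_{j\ge2}\delta_j(X_j+S)$. We have
\[
\sgn(\delta_0)A=|\delta_0|\sqrt Q\,S_0+\sum_{j\ge2}|\delta_j|\sqrt{P_j}\,\frac{s_jX_j}{\sqrt{P_j}} .
\]
The weights are positive and sum to $|\alpha|$. By \eqref{eq:spread}, $\|A\|^2\le\alpha^2$ and $\|X_j-s_j\sqrt{P_j}S_0\|^2=O(\alpha^2-\|A\|^2)$ for each $j$. The choice $X_j=s_j\sqrt{P_j}S_0$ gives exactly $A=\alpha S_0$ and $B=h_{se}X_1+bS_0$. So Lemma \ref{lem:relay} holds, with constants that depend on the gains to $Y$ and $Z$, on $Q$ and on the relay powers. The rest of Appendices \ref{app:ach} and \ref{app:conv} is unchanged.

(b) Let $\ell>1$ be the maximum, and let $q=h_{sd}x^*+h_{rd}r$. The value and the stationarity condition at $x^*$ give
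\[
q^2-\ell|z|^2=\ell-1,\qquad h_{sd}\,q=\ell\,g_1^{\mathsf T}z .
\]
The first shows that $q\ne0$, and the second then shows that $g_1^{\mathsf T}z\ne0$. Put $u=z/|z|$ and consider the single-antenna eavesdropper $u^{\mathsf T}Z$, whose gains are those in the statement. Its parameters are
\[
\kappa=\frac{\ell|z|}{q},\qquad\alpha=q-\kappa|z|=\frac{\ell-1}{q}\ne0 .
\]
So \eqref{eq:ass} holds, and $(\ell-1)(\ell-\kappa^2)=\alpha^2\ell$. As $\ell>1$, it is the larger root. Hence $\lambda=\ell$ and $\beta=\alpha|z|$.

A code that is secure against $Z$ is secure against $u^{\mathsf T}Z$, so the converse statements carry over. For the inputs \eqref{eq:inputs}, $\E[S_0Z]=g_1(\mu+\sqrt Q)+g_2r$. The inner product of this vector with $u$ is $\beta/\alpha=|z|$. Since $u^{\mathsf T}g_1\ne0$, this forces $\mu+\sqrt Q=x^*$. Thus $W_Z=A-\beta u^{\mathsf T}Z_3$ satisfies
\[
\E[W_ZZ]=\alpha z-\beta u=0 .
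\]
The bound $\Var(V|Z)\ge s$ therefore holds for the whole vector $Z$, and Appendix \ref{app:ach} applies. \hfill$\square$

\section{Proof of Theorem \ref{th:comp}}\label{app:comp}
(a) The first bound in \eqref{eq:dfb} follows from $I(U_1;Y_2|S,U_2)\le C_1(h_{sr}^2P_1)$. In \eqref{eq:df}, $X_2$ is independent of $S$, so $\E A^2\le\delta^2(P_2+Q)$. Repeat the proof of Lemma \ref{lem:sato} with $n=1$, with $U$ in place of $M$, and with $w=w^0$, $\theta=\kappa$ and $\rho=\kappa/\lambda'$. It gives $I(U;Y)-I(U;Z)\le\frac12\log\lambda'$, and hence the second bound. If $P_2>0$, then $\delta^2(P_2+Q)<\alpha^2$, so $\lambda'<\lambda$.

For \eqref{eq:nostate}, let $Q=0$ and $\tilde Y=(h_{sd}^2+h_{sr}^2)^{1/2}X_1+G$, where $G$ is fresh standard Gaussian noise. By adjoining independent noise and rotating, one obtains from $\tilde Y$ a copy of $(h_{sd}X_1+Z_2,\,Y_2)$ with the correct joint law with $M$. One can then run the relay and form a copy of $Y$. Hence $I(M;Y)\le I(M;\tilde Y)$, and
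\[
I(M;Y)-I(M;Z)\le I(M;\tilde Y|Z)\le h(\tilde Y|Z)-h(G)\le nC_1\bigl((h_{sd}^2+h_{sr}^2)\|X_1-Z/h_{se}\|^2\bigr).
\]
Since $\|X_1-Z/h_{se}\|^2\le(1+h_{re}^2P_2)/h_{se}^2$, Fano's inequality gives \eqref{eq:nostate}.

(b) Take $h_{sd}=h_{se}=h_{rd}=1$, $h_{re}=0$, $h_{sr}=1/k$, $Q=1$, $P_2=k^2$ and $P_1=2k^2$. Then $\kappa=1$, $\alpha=k+1$, $\alpha^2<\lambda<\alpha^2+2$, $|\mu|<1$ and $P_0=\lambda+1$. So $P^*<(k+1)^2+4\le P_1$, and $C_s=C^*>\log k$. By part (a), $R_{\rm DF}\le C_1(2)<1$ and $C_s^{Q=0}\le C_1(1+k^{-2})<1$. With $P_2=0$ we have $\alpha=1$, so Theorem \ref{th:cap} gives $C_s^{P_2=0}\le\frac12\log\frac{3+\sqrt5}{2}<1$.

(c) Take $h_{sd}=k$, $h_{se}=1$, $h_{rd}=1/k$, $h_{re}=0$, $Q=(k-1)^2$, $P_2=1$ and $P_1=3$. Then $\kappa=k$, $\alpha=1$ and $\lambda>k^2$. Also $\mu=1-k/\lambda\in(0,1)$, and $P_0=1+\beta^{-2}<2$ by \eqref{eq:id2}. So $P^*<3$, and $C_s=C^*>\log k$.

Now consider any distribution allowed in \eqref{eq:df}, and put $k'=k+1/k$. Each of $Y/k'$ and $Z$ is the sum of $S$ and an independent term of variance at most $4$. Let $v_0^2=\Var(Y/k')$ and $v^2=\Var(Y/k'|U)$. Then
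\[
1/k'\le v\le v_0\le\sqrt{Q+4}\le k,\qquad\Var Z\ge Q .
\]
The triangle inequality gives $\Var(S|U)\le(v+2)^2$ and $\Var(Z|U)\le(v+4)^2$. As all variables are jointly Gaussian,
\[
I(U;Y)-I(U;S)-I(U;Z)\le\log\frac{v_0(v+2)(v+4)}{vQ}\le\log\frac{k(k+6+8k')}{(k-1)^2}<\log12
\]
for $k\ge10$. This bound does not involve $h_{sr}$, so $R_{\rm DF}<4$ for all $h_{sr}$. \hfill$\square$

\end{document}
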